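\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\EEXP}{\mathsf{2EXP}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Bayesian Persuasion under Random Leakage Can Require\\ Doubly Exponential Signal Spaces and Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private Bayesian persuasion with random signal leakage in the model of Haghtalab, Qiao and Yang. There are two states, $n$ receivers with binary actions and no externalities, and a monotone sender utility. They asked how many signals an optimal scheme needs, whether two signals give a constant approximation, and whether the best two-signal scheme can be found in singly exponential time. We answer these questions for worst-case leakage distributions.
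\begin{itemize}
\item[-] \emph{Signals.} A signal space of size $2^{2^{O(n)}}$ always suffices for exact optimality, and size $2^{2^{\Omega(n)}}$ is needed to guarantee any constant fraction of the optimum. On some instances with identical receivers, leakage costs the sender nothing, yet every scheme whose signals have at most $2^{n/\log n}$ bits loses a factor $n^{\Omega(1)}$.
\item[-] \emph{Time.} Suppose that the sender maximizes the expected number of adopters. If the leakage distribution is given by a sampling circuit, deciding whether a target utility is attainable is $\EEXP$-complete, so doubly exponential time is needed unconditionally. For two-signal schemes the problem is $\NEXP$-complete, even when the leakage pattern is one known directed graph.
\end{itemize}
The lower bounds use the exponentially many sets of signals that a receiver might observe as a memory, which the sender can be forced to fill.
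\end{abstract}

\section{Introduction}

In Bayesian persuasion~\cite{KG}, a sender commits to a way of disclosing information in order to influence what others do. A seller, for instance, chooses what each potential buyer learns about a product. When the buyers are addressed privately~\cite{AB}, the seller has little to say. By the revelation principle, it is optimal to send each buyer one bit that recommends whether to buy.

Buyers do talk to each other, and the seller rarely knows in advance who will talk to whom. Haghtalab, Qiao and Yang~\cite{HQY} model this by drawing a \emph{leakage pattern} at random after the sender has committed. Each receiver best responds to every signal they see, and the sender maximizes the \emph{expected downstream utility}. That paper designs direct (two-signal) schemes that withstand leakage. It also finds, by computer search, an instance where three signals earn $9/4$ and two earn only $17/8$. Its closing section raises three questions.
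\begin{enumerate}
\item Does a signal space of some size $f(n)$ always suffice for optimality?
\item Do two signals always secure a constant fraction of the optimum?
\item Can the doubly exponential search for the best two-signal scheme be replaced by a $2^{O(n)}$-time algorithm?
\end{enumerate}

These questions ask how much of the revelation principle survives leakage. A known secret-sharing technique gives a doubly exponential $f(n)$. We show that this growth cannot be avoided, even by a sender who would settle for one percent of the optimum.

\subsection{Demonstrative Examples}

We first describe the two mechanisms behind the lower bounds informally.

\paragraph{Hiding a color can take a long message.}
Consider a bipartite graph whose edges form $Q$ perfect matchings, one of each color. Each color has two skeptical receivers, its \emph{judges}. The sender is paid for exhibiting an edge $(z,z')$ and persuading both judges of its color. The first judge of each color overhears $z$, and the second overhears $z'$.

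A judge is persuaded only by an observation that is common in the good state. If the edge is uniformly random, neither endpoint says anything about its color, so the same good-state observations serve all $Q$ colors. A sender with short signals can exhibit only a small subgraph. If the graph has high girth, this subgraph is sparse, and the color of each edge can nearly be guessed from one of its endpoints. The colors then compete for the probability of the good state.

Random leakage allows $z$ to be exponentially long. Each set of signals that a receiver might observe stores a piece of $z$, and the leakage pattern spot-checks a few pieces.

\paragraph{Making beliefs disagree.}
Suppose that the sender only counts adopters. A receiver who is best left uninformed, and who overhears two others, gives the sender a reason to make their beliefs agree. We construct a small network that instead rewards the sender when two beliefs \emph{disagree}. Together, these two incentives enforce arbitrary Boolean circuits.

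\subsection{Our Results}

Let $\OPT_q$ be the optimal expected downstream utility with at most $q$ signals per receiver, and let $\OPT_\infty=\sup_q\OPT_q$. Logarithms are in base $2$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Task & Utility & Leakage & Result\\ \hline
Signals for a constant approximation & monotone & arbitrary & $2^{2^{\Theta(n)}}$ (Thm~\ref{thm:signals})\\ \hline
Computing $\OPT_\infty$ & $|S|$ & sampling circuit & $\EEXP$-complete (Thm~\ref{thm:2exp})\\ \hline
Computing $\OPT_2$ & $|S|$ & known graph & $\NEXP$-complete (Thm~\ref{thm:direct})\\ \hline
$n^{\kappa}$-approximating $\OPT_\infty$ & monotone & sampling circuit & $\NEXP$-hard (Thm~\ref{thm:approx})\\ \hline
\end{tabular}
\caption{Worst-case bounds. Here $\kappa>0$ is a small absolute constant.}\label{tab}
\end{table}

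\paragraph{Results on the signal space.} Our main theorem answers the first two questions.

\begin{theorem}\label{thm:signals}
\begin{enumerate}
\item[(a)] Every instance with $n$ receivers has $\OPT_q=\OPT_\infty$ for $q=2^{n2^{n-1}}$.
\item[(b)] There is $\kappa>0$ such that, for all large $n$ and all $2\le P\le n^{\kappa}$, some instance with $n$ receivers of equal persuasion level and a monotone $\{0,1\}$-valued utility satisfies
\[
\OPT_\infty=1\qquad\text{and}\qquad \OPT_q\le 1/P\quad\text{whenever}\quad \log q\le 2^{\kappa n/\log P}.
\]
\end{enumerate}
\end{theorem}

Thus a constant approximation and exact optimality both need $2^{2^{\Theta(n)}}$ signals in the worst case. A polynomial loss is the largest possible, since two signals always achieve a $1/(n+1)$ fraction (Remark~\ref{rem:public}).

\paragraph{Results on the running time.} The next two theorems hold for the utility $V(S)=|S|$, which is both supermodular and submodular. Without leakage, this case is solved one receiver at a time.

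\begin{theorem}\label{thm:2exp}
When the leakage distribution is given by a sampling circuit, deciding whether $\OPT_\infty\ge u$ is $\EEXP$-complete, even for $V(S)=|S|$ and persuasion levels from a fixed finite set.
\end{theorem}

By the time hierarchy theorem, there is $c>0$ such that no algorithm solves this problem in time $2^{2^{L^c}}$ on inputs of length $L$.

\begin{theorem}\label{thm:direct}
Deciding whether $\OPT_2\ge u$ is $\NEXP$-complete. It is $\NEXP$-hard to distinguish $\OPT_2\ge u$ from $\OPT_2\le u-1$, even for one known directed leakage graph, $V(S)=|S|$, and persuasion levels from a fixed finite set.
\end{theorem}

Hence the third question has a negative answer unless $\mathsf{EXP}=\NEXP$. For general monotone utilities, even a rough approximation is provably outside polynomial time.

\begin{theorem}\label{thm:approx}
For some $\kappa>0$, approximating $\OPT_\infty$ within a factor $n^\kappa$ is $\NEXP$-hard when $V$ is a monotone formula and the leakage distribution is given by a sampling circuit.
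\end{theorem}

All our lower bounds use specially designed leakage in which a receiver may see many signals. We do not claim them for the star, clique, broadcast or Erd\H{o}s--R\'enyi distributions of~\cite{HQY}.

\subsection{Related Works}

\paragraph{Algorithmic persuasion.}
Private persuasion without externalities is tractable for several classes of utilities, including additive and supermodular ones~\cite{AB,BB,DX}. The model and the questions studied here come from~\cite{HQY}.

\paragraph{Persuasion on a known network.}
Galperti and Perego~\cite{GP} and Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} use secret sharing to show that only the inclusions among the receivers' observations matter. Theorem~\ref{thm:signals}(a) is a direct application of their idea; our contribution is the lower bounds. The paper~\cite{BTXZ} also gives an approximation scheme for additive utilities on forest hierarchies, and proves NP-hardness for a class of supermajority utilities. Zabarnyi~\cite{Z} gives algorithms for modular and symmetric utilities on forests. Unless $\mathsf P=\mathsf{NP}$, he rules out an FPTAS for supermodular utilities on forests and for symmetric utilities beyond forests. Kerman, Tenev and Zabarnyi~\cite{KTZ} study how the sender's value changes as links are added.

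\paragraph{Sources of the techniques.}
Brooks, Frankel and Kamenica~\cite{BFK} and Juillet~\cite{J} show that belief distributions on a partial order can be pairwise compatible without being jointly realizable. Their counterexamples suggested our disagreement gadget. We use high-girth graphs in the style of Margulis~\cite{M} and the cover-free families of Kautz and Singleton~\cite{KS}. Randomizing a proof so that its symbols are evenly spread is an idea of Feige and Kilian~\cite{FK}. Our encoding of alternation parallels the hardness of succinct Markov decision processes~\cite{L}.

\section{Model and preliminaries}

\subsection{Persuasion with Signal Leakages}

The state is $\omega_1$ with probability $\lambda$ and $\omega_0$ otherwise. Each receiver $i\in[n]$ has a \emph{persuasion level} $\theta_i\in[0,1]$. The sender's utility $V$ is a monotone function of the set of adopters, with $V(\emptyset)=0$. A scheme specifies distributions $\Pr_0$ and $\Pr_1$, one for each state, over profiles $s=(s_1,\dots,s_n)$ of signals from finite sets.

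A leakage pattern gives each receiver $i$ a \emph{view} $T\subseteq[n]$, which consists of $i$ and its in-neighbors. The pattern is drawn from a known distribution, independently of the state and the signals. Receiver $i$ observes $T$ and $s_T$, and adopts if and only if $\Pr_0[s_T]\le\theta_i\Pr_1[s_T]$. So if an event $E$ is determined by $s_T$, and $i$ adopts throughout $E$ when given the view $T$, then
\begin{equation}\label{eq:obey}
\Pr\nolimits_0[E]\le\theta_i\Pr\nolimits_1[E].
\end{equation}
The sender maximizes the expectation of $V$.

In computational statements, $\lambda$, the $\theta_i$ and the target $u$ are rational, and $V$ is given by a circuit. A \emph{sampling circuit} maps uniform random bits to a leakage pattern.

\subsection{Tools from Complexity Theory}

We use the following published results.
\begin{description}
\item[Proofs of proximity~\cite{BGHSV,DR}.] For every $\zeta>0$ there is $\eps>0$ with the following property. Every Boolean circuit has a polynomial-size 3CNF formula, over its inputs and auxiliary variables, such that every accepted input extends to a satisfying assignment. Moreover, if an assignment violates at most an $\eps$ fraction of the clauses, then its input part is within relative distance $\zeta$ of an accepted input.
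\item[PCPs for $\NEXP$~\cite{BFL,BGHSV2}.] Every language in $\NEXP$ has a constant $\eps>0$ and a polynomial-time map from an input and a polynomially long random string to a clause with three literals. On a yes-input, one assignment satisfies all the clauses. On a no-input, every assignment violates the clause with probability at least $\eps$.
\item[Parallel repetition~\cite{Raz,Rao,DS}.] Consider a two-player game in which, for each pair of questions, each answer of Alice is compatible with at most one answer of Bob. If its value is at most $1-\eps$, then its $t$-fold repetition has value at most $2^{-4\gamma t}$, where $\gamma\in(0,1/4]$ depends only on $\eps$.
\item[Alternation~\cite{CKS}.] Alternating exponential space equals $\EEXP$.
\end{description}

\section{Optimal Schemes via Secret Sharing}

\subsection{Upper Bounds}

The following lemma is the idea that we take from~\cite{GP,BTXZ}.

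\begin{lemma}[Addressing a view]\label{lem:share}
For each nonempty $T\subseteq[n]$, let $M_T$ be a bit string of fixed length, with the strings jointly distributed with the state. There is a scheme in which, for every $T$, the posterior given $s_T$ equals the posterior given $(M_{T'})_{T'\subseteq T}$. Receiver $i$ gets $\sum_{T\ni i}|M_T|$ bits.
\end{lemma}
\begin{proof}
Independently for each $T'$, give its members uniformly random strings whose XOR is $M_{T'}$. A view containing $T'$ learns $M_{T'}$ and independent noise. Any other view learns only independent noise.
\end{proof}

\begin{proposition}\label{prop:upper}
Theorem~\ref{thm:signals}(a) holds. Deciding $\OPT_\infty\ge u$ is in $\EEXP$, and deciding $\OPT_2\ge u$ is in $\NEXP$.
\end{proposition}
\begin{proof}
A \emph{plan} specifies an action $a_{i,T}$ for each of the $n2^{n-1}$ pairs with $i\in T$. Consider the linear program whose variables are two distributions over plans, one for each state. Its objective is the expected utility when the plan is followed. For each $(i,T)$, it imposes~\eqref{eq:obey} on every event that fixes all the $a_{j,T'}$ with $T'\subseteq T$ and has $a_{i,T}=1$.

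The best responses to any scheme form a feasible solution of the same value, because these events are determined by $s_T$. Conversely, given a feasible solution, apply Lemma~\ref{lem:share} with $M_T=(a_{i,T})_{i\in T}$. Every receiver who is told to adopt does so, and $V$ is monotone. Hence the program has value $\OPT_\infty$, and $n2^{n-1}$ bits per receiver attain it. The program has doubly exponential size.

For $\OPT_2$, guess the set of triples $(i,T,s_T)$ at which adoption is required. Optimizing the utility from these adoptions is a linear program of exponential size.
\end{proof}

\begin{remark}\label{rem:public}
Always $\OPT_\infty\le(n+1)\OPT_2$. Let $\nu$ be the law of the adopter set in state $\omega_0$ under an optimal scheme, so that $\nu(i\in S)\le\theta_i$. Recommend each nonempty $S$ in its support with probability $\nu(S)/n$ in state $\omega_0$ and $\nu(S)/(n\min_{i\in S}\theta_i)$ in state $\omega_1$. The latter numbers sum to at most $1$, and recommendations to adopt are followed under any leakage. This earns $1/n$ of the optimal scheme's utility from $\omega_0$. Full revelation earns at least its utility from $\omega_1$.
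\end{remark}

\subsection{Embedding a Large Hierarchy}

Lemma~\ref{lem:share} says that views behave like receivers ordered by inclusion. We next show that few receivers can host an exponentially large order.

A \emph{hierarchy} is a finite partially ordered set of \emph{nodes}. Call it \emph{tame} if there are sets $D_1,\dots,D_4$ of nodes such that every node is narrow or wide. A \emph{narrow} node has at most five nodes strictly below it. A \emph{wide} node is maximal, and the nodes strictly below it form one of the sets $D_j$.

\begin{lemma}\label{lem:embed}
If the nodes of a tame hierarchy have $\ell$-bit names, there are sets $T(v)\subseteq[O(\ell)]$ such that $T(v')\subseteq T(v)$ if and only if $v'\preceq v$.
\end{lemma}
\begin{proof}
Take a polynomial-time encodable code of length $O(\ell)$ over a constant alphabet, in which distinct codewords agree on less than $1/6$ of the positions. Regard a codeword as a set of (position, symbol) pairs. No such set is covered by six others.

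The \emph{type} of $v$ is $\{j:v\in D_j\}$. Make one copy of the ground set for each type, and let $C_v$ be the codeword of $v$ in the copy for its type. For narrow $v$, put $T(v)=\bigcup_{v'\preceq v}C_{v'}$. For wide $v$ above $D_j$, let $T(v)$ consist of $C_v$ and all copies whose type contains $j$. If $v'\preceq v$, then $T(v')\subseteq T(v)$. Otherwise $C_{v'}\not\subseteq T(v)$.
\end{proof}

To use the lemma, we introduce $O(\ell)$ \emph{coordinate} receivers, which form the ground set, and some further receivers called \emph{actors}. An actor \emph{plays} node $v$ in a leakage pattern if its view consists of $T(v)$ and all the actors. A node then sees everything that lower nodes see. By Lemma~\ref{lem:share}, the sender can also send it a message that only it and higher nodes learn.

\section{Lower Bounds on the Number of Signals}

Throughout this section, $Q$ is a power of two, a \emph{label} is a string of $\log Q$ bits, and every receiver has persuasion level $\theta=2/Q$. The signal profile therefore determines an action for each node, namely that of any actor who plays it.

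\subsection{Tables and Probes}

A \emph{table} is a set of \emph{entries}. For each entry $e$ and label $a$, create a node $(e,a)$. Also create one \emph{mask} node for each label $r$, and one \emph{dummy} node. We call all these nodes \emph{helpers}. No node lies below a helper.

Given a signal profile, the \emph{raw list} of $e$ is the set of $a$ for which $(e,a)$ adopts. The \emph{mask list} is the set of masks that adopt. The \emph{list} $\Lambda(e)$ consists of all $a\oplus r$ with $a$ in the raw list of $e$ and $r$ in the mask list.

\paragraph{Writing.} To \emph{write} labels $(a_e)$, the sender draws a uniform $r$ and recommends adoption to mask $r$ and to each $(e,a_e\oplus r)$. Each helper is recommended with probability at most $1/Q$. So if the sender writes in state $\omega_0$, the helpers obey as long as each is recommended with probability at least $1/2$ in state $\omega_1$.

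\paragraph{Lists are usually short.} Suppose that there are at most three tables, each with a fixed distribution over its entries. Call a profile \emph{$k$-light} if the dummy does not adopt, the mask list has size at most $k$, and the raw lists of each table have average size at most $k$. The lists of each table then have average size at most $k^2$. By~\eqref{eq:obey}, each raw list and the mask list have expected size at most $2$ in state $\omega_0$. Hence, in every scheme,
\begin{equation}\label{eq:light}
\Pr\nolimits_0[\text{the profile is not $k$-light}]\le 8/k+\theta .
\end{equation}

\paragraph{Reading.} A \emph{probe} consists of $Q$ pairs of actors. It \emph{fires} if both actors of some pair adopt. The leakage pattern can \emph{aim} it at $(e,a)$ by letting pair $r$ play mask $r$ and node $(e,a\oplus r)$. It then fires exactly when $a\in\Lambda(e)$. The pattern can also \emph{switch it off} by letting all its actors play the dummy.

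\subsection{The Hard Instance}

Let $t$ be large, let $Q=2^t$, and let $m\ge t$.

\begin{lemma}[After~\cite{M}]\label{lem:girth}
Let $p$ be an $m$-bit prime. There are $g_1,\dots,g_Q\in\mathrm{SL}_2(\mathbb F_p)$ such that the bipartite graph on two copies of this group, with an edge $(z,g_cz)$ of color $c$ for every $z$ and $c$, has girth $\Omega(m/t)$.
\end{lemma}
\begin{proof}
The matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$. Put $g_c=A^cB^c$. A cycle with colors $c_1,\dots,c_{2\ell}$ gives $g_{c_{2\ell}}^{-1}\cdots g_{c_3}g_{c_2}^{-1}g_{c_1}\equiv I\pmod p$. Consecutive colors differ, so the product is the nontrivial reduced word $\cdots B^{c_3-c_2}A^{c_1-c_2}B^{c_1}$. Over $\mathbb Z$, it therefore has an entry of absolute value at least $p-1$. Its norm is at most $(2Q+1)^{4\ell}$.
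\end{proof}

Let $\Enc$ be a binary linear code for $4m$-bit strings, with length $O(m)$ and relative distance at least $1/4$. A circuit of size $\mathrm{poly}(m)$ accepts exactly the three-block strings
\[
(\Enc(z),\ \Enc(g_cz),\ \Enc(c)).
\]
Let $\varphi$ be its proof-of-proximity formula for $\zeta=10^{-4}$. A \emph{sample} of a block is a $t$-tuple of its variables. We use three disjoint tables. The entries of table~1 are the samples of the first block, and those of table~2 are the samples of the second block. The entries of table~3 are all $t$-tuples of variables of $\varphi$.

\paragraph{The game for color $c$.} Fix lists for tables 1 and 2. Alice receives a clause of $\varphi$, a variable of the third block, and one sample from each of the first two blocks, all uniform and independent. She assigns bits to these $2t+4$ \emph{slots}. Her answer is \emph{legal} if it satisfies the clause, agrees with $\Enc(c)$ on the third-block slot, and gives each sample a label from its list.

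Bob receives the variable in a random slot. Each of the four single slots has probability $1/6$, and each slot of a sample has probability $1/(6t)$. The players win if Alice's answer is legal and Bob returns her bit for that slot.

We give tables 1 and 2 the uniform distribution, and table 3 the law of $t$ independent questions to Bob. These distributions do not depend on $c$.

\paragraph{The test for color $c$.} Draw $t$ independent questions to Alice. Then draw $t$ independent \emph{transversals}. A transversal picks one slot from each question, independently and as for Bob, and so names an entry of table~3. The test \emph{passes} if there are legal answers to the $t$ questions under which every transversal receives a label from its list.

One fixed monotone function of $2^{O(t)}$ probes evaluates this test, whatever its random choices. Indeed, the test passes exactly when some matrix $b\in\{0,1\}^{t\times t}$ has two properties:
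\begin{itemize}
\item Each column $j$ lies in the list of transversal $j$. We use one probe for each $j$ and each possible column.
\item Each row $i$ is what some legal answer to question $i$ assigns to the $t$ slots picked from it. For each $i$, each possible row and each of the $2^{2t+4}$ answers, we use the AND of two probes, and we take the OR over answers. The two probes are aimed at the answer's two sample labels if the answer yields that row, satisfies the clause and agrees with $\Enc(c)$. Otherwise they are switched off.
\end{itemize}
Only the aiming depends on the random choices. The function equals $1$ if the test passes, and the converse holds when the dummy does not adopt.

\begin{example}[Hard instance for short signals]\label{ex:hard}
For each color $c$, add two maximal nodes $J_c^1$ and $J_c^2$, the judges. Each is always played by its own actor. The nodes below $J_c^j$ are the masks and the helpers of table $j$. The leakage pattern draws a test for every color and aims a separate set of probes for each. The utility is $1$ if, for some $c$, both judges of $c$ adopt and the function for the test of $c$ equals $1$. Otherwise it is $0$. The prior is $\lambda=2^{-t}$.
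\end{example}

The hierarchy is tame and its nodes have names of $O(t\log m)$ bits. By Lemma~\ref{lem:embed}, the instance has $2^{O(t)}+O(t\log m)$ receivers.

\begin{lemma}\label{lem:long}
In Example~\ref{ex:hard}, $\OPT_\infty=1$.
\end{lemma}
\begin{proof}
In state $\omega_0$, draw $z$ and $c$ uniformly. Extend $(\Enc(z),\Enc(g_cz),\Enc(c))$ to a satisfying assignment of $\varphi$, write its restriction to every entry, and recommend the two judges of $c$. In state $\omega_1$, with probability $1/2$ recommend every node. Otherwise treat the helpers as in state $\omega_0$ and recommend every judge.

The helpers obey. The pattern of recommendations below a first judge is a function of $z$ and the mask. For a second judge it is a function of $g_cz$ and the mask. In both cases it is independent of $c$. So if a pattern has probability $\pi$ in state $\omega_0$, it occurs together with a recommendation to a given judge with probability $\pi/Q$ in state $\omega_0$ and at least $\pi/2$ in state $\omega_1$. The judges therefore obey too, and the utility is always $1$.
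\end{proof}

\subsection{Short Signals Reveal the Color}

Let $K<e^{t/10}/8$ be a positive integer. \emph{Truncate} the lists of tables 1 and 2 by emptying those with more than $K$ labels. A vertex $z$ \emph{matches} a sample if the truncated list of that sample contains a label within Hamming distance $t/100$ of the restriction of $\Enc(z)$. For $j\in\{1,2\}$, let $\Dec_j$ be the set of vertices on side $j$ that match at least half of the samples in table $j$.

\begin{lemma}[Decoding]\label{lem:decode}
For every profile, $|\Dec_j|<4K$. If no edge of color $c$ joins $\Dec_1$ to $\Dec_2$, then the game for $c$ with truncated lists has value at most $1-\eps_0$, where $\eps_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Suppose that $\Dec_j$ contains $4K$ vertices. In expectation, at least $2K$ of them match a random sample. The number that match is at most $K$ plus the number of pairs whose restrictions are within distance $t/50$. By Hoeffding's inequality, the expected number of such pairs is at most $8K^2e^{-t/10}<K$. This is a contradiction.

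Now suppose that the players win with probability above $1-\eps_0$. Bob's strategy is an assignment $w$. It violates an $O(\eps_0)$ fraction of the clauses, and its third block is $O(\eps_0)$-close to $\Enc(c)$. For small $\eps_0$, its three blocks are therefore $3\zeta$-close to those of some $(\Enc(z),\Enc(g_{c'}z),\Enc(c'))$, and the distance of the code gives $c'=c$. Alice's label for the first sample has expected relative distance at most $3\zeta+O(\eps_0)$ from the restriction of $\Enc(z)$. By Markov's inequality, with probability at least $1/2$ her answer is legal and this distance is at most $1/100$. Thus $z\in\Dec_1$, and likewise $g_cz\in\Dec_2$.
\end{proof}

Let $\gamma$ be the parallel repetition constant for $\eps_0$. Set $k=\lceil2^{\gamma t/10}\rceil$ and $K=k^3$. For large $t$, this satisfies $K<e^{t/10}/8$.

\begin{lemma}[Soundness of the test]\label{lem:test}
Fix a $k$-light profile in which no edge of color $c$ joins $\Dec_1$ to $\Dec_2$. The test for $c$ passes with probability at most $2^{-\Omega(t)}$.
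\end{lemma}
\begin{proof}
With probability at least $1-2t/k$, none of the $2t$ samples in the test is affected by truncation. We may therefore work with truncated lists.

For a $t$-tuple $\mathbf q$ of questions to Alice, let $\beta(\mathbf q)$ be the maximum, over legal answers, of the probability that a random transversal receives a label from its list. Put $\beta(\mathbf q)=0$ if there are no legal answers. In the repeated game, let Alice give maximizing answers and let Bob pick a uniform label from his list in table~3. His list has more than $2^{2\gamma t}$ labels with probability at most $k^22^{-2\gamma t}$. Lemma~\ref{lem:decode} and parallel repetition give
\[
2^{-2\gamma t}\left(\E\beta-k^22^{-2\gamma t}\right)\le2^{-4\gamma t}.
\]
Hence $\beta(\mathbf q)\le2^{-\gamma t}$ except with probability $2k^22^{-\gamma t}$. For such $\mathbf q$ there are at most $(16K^2)^t$ tuples of legal answers, and the $t$ transversals are independent. By a union bound, the test passes with probability at most $(16K^22^{-\gamma t})^t\le2^{-t}$.
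\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signals}(b)]
Let $g$ be the girth in Lemma~\ref{lem:girth}, and fix a scheme with $q$ signals, where
\begin{equation}\label{eq:small}
8Kq^n<2^{g/2-1}.
\end{equation}
Let $H$ be the subgraph induced by the union of $\Dec_1\cup\Dec_2$ over all $q^n$ profiles. A graph of girth $g$ and minimum degree at least $3$ has at least $2^{g/2-1}$ vertices. So every nonempty subgraph of $H$ has a vertex of degree at most $2$. Removing such vertices one at a time orients $H$ with all out-degrees at most $2$.

Let $C_j$ be the set of colors of the edges directed out of $\Dec_j$. Then $|C_j|\le8K$, and every judge $J_c^j$ can compute $C_j$. By~\eqref{eq:obey},
\[
\sum_c\Pr\nolimits_0[J_c^j\text{ adopts and }c\in C_j]\le\theta\sum_c\Pr\nolimits_1[c\in C_j]\le8K\theta .
\]
If $c\notin C_1\cup C_2$, then no edge of color $c$ joins $\Dec_1$ to $\Dec_2$. The tests are independent of the profile, and $\sum_c\Pr_0[J_c^1\text{ adopts}]\le Q\theta=2$. By~\eqref{eq:light} and Lemma~\ref{lem:test}, the sender's utility is at most
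\[
\lambda+(8/k+\theta)+16K\theta+2\cdot2^{-\Omega(t)}=2^{-\Omega(t)}.
\]

Choose $t=\Theta(\log P)$ large enough that this is at most $1/P$. For small $\kappa$ there are at most $n/2$ actors. We can then take $m=2^{\Theta(n/t)}$ with at most $n/2$ coordinates, and add irrelevant receivers to reach $n$. Since $g=\Omega(m/t)$ and $t=O(\log n)$, condition~\eqref{eq:small} holds whenever $\log q\le\sqrt m$. For small $\kappa$, this includes all $q$ in the theorem. Lemma~\ref{lem:long} completes the proof.
\end{proof}

The same tables give hardness of approximation.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix an $\NEXP$-complete language and its PCP. In the associated game, Alice gives a satisfying assignment to a random clause, and Bob must agree with her on a random variable of it. Repeat this game $t=\lceil\log L\rceil$ times, where $L$ is the input length. On a no-input, the value is at most $2^{-4\gamma t}$ for some constant $\gamma>0$.

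Take $Q=8^t$, $\lambda=2^{-t}$, and one table for each player's questions. The leakage pattern draws a pair of questions. For each answer of Alice it aims two probes, one at that answer and one at the matching answer of Bob. Both are switched off if her answer violates a clause. The utility is $1$ if some such pair of probes fires. By Lemma~\ref{lem:embed}, this takes $n=\mathrm{poly}(L)$ receivers and polynomial time.

On a yes-input, the sender earns $1$ by writing winning strategies in state $\omega_0$ and recommending every helper in state $\omega_1$. On a no-input, let $k=\lceil2^{\gamma t/10}\rceil$ and fix a $k$-light profile. One of the two lists read has more than $k^3$ labels with probability at most $2/k$. The players could answer with random labels from their lists, so the utility on this profile is at most $2/k+k^62^{-4\gamma t}$. By~\eqref{eq:light}, $\OPT_\infty\le2^{-\Omega(t)}=n^{-\Omega(1)}$.
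\end{proof}

\section{Lower Bounds on the Running Time}

We now take $V(S)=|S|$, so every constraint must be enforced by leakage alone. In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, $\E[X;E]$ means $\E[X\one{E}]$, and $x_\pm=\max\{\pm x,0\}$.

Put $f=1$ in state $\omega_1$ and $f=-1$ in state $\omega_0$. A receiver's \emph{belief} is the conditional mean $X$ of $f$. A receiver with \emph{threshold} $\tau$ adopts when $X\ge\tau$. All our thresholds lie in $[-1/2,1]$, and our final instances have $\lambda=1/4$. So the persuasion levels $(1-\tau)/(3(1+\tau))$ lie in $[0,1]$. Until Step~5 below, the thresholds are fixed and the prior is arbitrary.

\subsection{Attracting and Repelling Beliefs}

In a \emph{hierarchy instance}, each node is a group of receivers who see the signals of their own node and of all lower nodes. They share a belief $X$. We use two kinds of node, each with a weight $w$.
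\begin{itemize}
\item A node \emph{pinned} at $\{a,b\}$, where $a<0<b$, has $2w$ receivers of threshold $a$ and $(b-a)w$ of threshold $b$. The former are omitted if $a=-1$. Put $Y=b$ if $X\ge b$ and $Y=a$ otherwise. The node's \emph{loss} is
\[
X-a+2\cdot\one{X<a}-(b-a)\one{X\ge b}\ \ge\ |X-Y|.
\]
It vanishes when $X\in\{a,b\}$.
\item A \emph{quiet} node of tolerance $\tau\ge0$ has $2(1-\tau)w$ receivers of threshold $-\tau$ and $2\tau w$ of threshold $\tau$. Its loss is
\[
X+2-\tau-2(1-\tau)\one{X\ge-\tau}-2\tau\one{X\ge\tau}\ \ge\ (|X|-\tau)_+ .
\]
Equality holds on $\{-1,-\tau\}\cup[\tau,1]$.
\end{itemize}
In both cases the number of adopters is $w(X-\text{loss})$ plus a constant. Since $\E X=\E f$, the sender minimizes the weighted sum of the expected losses. All parameters below come from a fixed finite set of rationals, so we can choose the weights to make all group sizes integers.

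Quiet nodes will always be maximal. Suppose that the lower signals give such a node the belief $X$. With one extra bit, the sender can split $X<-\tau$ into $\{-1,-\tau\}$ and split $|X|<\tau$ into $\{-\tau,\tau\}$. The expected loss is then exactly $\E(|X|-\tau)_+$. We do this in every scheme that we construct.

For any scheme, let $\eps$ be $|\E f|$ plus the unweighted sum of the expected losses of all pinned nodes. If a pinned node can compute $h\in[-1,1]$, then
\begin{equation}\label{eq:cal}
|\E[h(f-Y)]|\le\eps .
\end{equation}

Fix $\eta=1/20$. A \emph{leaf} $j$ is a minimal node pinned at $\{-\delta_j,\delta_j\}$, where $0.099\le\delta_j\le0.1$. Write its value $Y$ as $\delta_jx_j$ with $x_j=\pm1$, and put $D_{ij}=\one{x_i\ne x_j}$. By~\eqref{eq:cal},
\begin{equation}\label{eq:leaf}
\E[fx_j]=\delta_j\pm\eps,\qquad |\E x_j|=O(\eps).
\end{equation}

Call a law of $(f,x)$ \emph{gentle} if it has three properties. It is invariant under negating all coordinates. It has $\E[fx_j]=\delta_j$ for every $j$. The event that the $x_j$ are not all equal has probability at most $1/100$, and $|\E[f\mid x]|\le\eta$ on that event. Under a gentle law, sending $x_j$ to leaf $j$ gives it zero loss.

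\begin{definition}[Gadgets]
An \emph{attractor} on leaves $i,j$ is a quiet node of tolerance $\eta$ above both. A \emph{repeller} has a node pinned at $\{-1,\delta_i\}$ above $i$, a node pinned at $\{-\delta_j,1\}$ above $j$, and a quiet node of tolerance $\eta$ above these two.
\end{definition}

\begin{lemma}\label{lem:gadget}
There are constants $A_{ij}$ and $B_{ij}$, depending only on $\delta_i$ and $\delta_j$, such that in every scheme the expected loss of the quiet node is at least
\[
A_{ij}+\eta\,\E D_{ij}-O(\eps)\quad\text{(attractor)},\qquad
B_{ij}-\tfrac{1-\eta}{2}\,\E D_{ij}-O(\eps)\quad\text{(repeller)}.
\]
Every gentle law extends to the gadget, with one bit per node, so that its pinned nodes have zero loss and the bound is attained with no error term.
\end{lemma}
\begin{proof}
For the attractor, $(|X|-\eta)_+\ge X(x_i+x_j)/2-\eta(1-D_{ij})$. Take expectations and use~\eqref{eq:leaf}. Under a gentle law, $x_iX\ge\eta$ when $x_i=x_j$, and $|X|\le\eta$ otherwise. So equality holds.

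For the repeller, let $U$ be the event that $x_i=-1$ and the first pinned node has $Y=-1$. Let $W$ be the event that $x_j=1$ and the second has $Y=1$. By~\eqref{eq:cal} and~\eqref{eq:leaf}, up to $O(\eps)$ we have $\E[f;U]=-\Pr[U]$ and
\[
-\delta_i/2=\E[f;x_i=-1]=-\Pr[U]+\delta_i(1/2-\Pr[U]).
\]
Thus $\Pr[U]=p_i\pm O(\eps)$, where $p_i=\delta_i/(1+\delta_i)$. Symmetrically, $\E[f;W]=p_j\pm O(\eps)$. Define
\[
h=\one{x_i=-1}-2\cdot\one{U}+2\cdot\one{W}-\one{x_j=1}.
\]
Then $\E[fh]=2p_i+2p_j-(\delta_i+\delta_j)/2\pm O(\eps)$. We have $|h|=1$ if $x_i=x_j$, $h=0$ if $(x_i,x_j)=(1,-1)$, and $|h|\le2$ in the remaining case. Hence the belief $X$ of the quiet node satisfies
\begin{equation}\label{eq:repel}
(|X|-\eta)_+\ \ge\ hX-\eta(1-D_{ij})-(1+\eta)\one{x_i=-1,\,x_j=1}.
\end{equation}
The last event has probability $\E D_{ij}/2\pm O(\eps)$, and $\E[hX]=\E[hf]$. This proves the bound.

Now take a gentle law. Using extra randomness, choose $U\subseteq\{x_i=-1,f=-1\}$ of probability $p_i$ and $W\subseteq\{x_j=1,f=1\}$ of probability $p_j$ that together cover $\{x_i=-1,x_j=1\}$. This is possible because the two containing events have probability at least $1/4$, the event to be covered has probability at most $1/200$, and $0.09\le p_i,p_j\le1/11$. Send $\one U$ and $\one W$ to the two pinned nodes. Both then have zero loss.

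It remains to check equality in~\eqref{eq:repel}. On $U\cup W$ we have $X=f$ and $h$ has the sign of $f$, with $|h|=2$ when $(x_i,x_j)=(-1,1)$. On $(x_i,x_j)=(1,-1)$ we have $|X|\le\eta$. On $\{x_i=x_j=-1\}\setminus U$ we have $h=1$ and
\[
X\ge2\bigl(\delta_i(1/2-p_i)-1/200\bigr)>\eta .
\]
The event $\{x_i=x_j=1\}\setminus W$ is symmetric. Equality holds in each case.
\end{proof}

Distinguish a leaf $0$ and put $y_j=D_{0j}$. Since $2y_iy_j=D_{0i}+D_{0j}-D_{ij}$, weighted gadgets can charge the sender the expectation of any quadratic polynomial in $y$, up to a constant and the error terms above.

\subsection{Simulating Balance Problems}

\begin{definition}
A \emph{balance problem} consists of a set $Z$ of bit strings and pairs of maps $(\alpha_t,\beta_t)$ on $Z$, for $t=1,\dots,r$, all given by a circuit. The \emph{defect} of a distribution $\mu$ on $Z$ is the maximum over $t$ of the total variation distance between $\alpha_t(z)$ and $\beta_t(z)$ for $z\sim\mu$. The defect of the problem is the minimum over $\mu$, or $1$ if $Z=\emptyset$.
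\end{definition}

\begin{lemma}[Simulation]\label{lem:sim}
From a balance problem of defect $\rho$, one can construct in polynomial time a hierarchy instance and a number $u$ such that $\OPT_\infty\le u-\Omega(\rho)$, and $\OPT_2=u$ if $\rho=0$. The instance has $V(S)=|S|$, $\lambda=1/4$, and thresholds from a fixed finite subset of $[-1/2,1]$.
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Build a circuit of AND and NOT gates whose inputs are $z$ and two bits $c,d$. Its output says whether $z\in Z$. It also computes $\ell_0=z$ and, for $t\ge1$, the string $\ell_t$ that equals $\alpha_t(z)$ if $c=0$ and $\beta_t(z)$ if $c=1$. The only gate that depends on $d$ is an extra gate $a=c\wedge d$.

Create a leaf for every wire, and two more leaves $0$ and $\star$. Let $\delta=1/10$. Set $\delta_a=\delta-\eta/200$, and $\delta_j=\delta$ for all other leaves. Let $\Psi(y)$ be the sum of the following nonnegative integer terms:
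\begin{itemize}
\item $y_i(1-y_\star)$ for each input $i$, and $(y_o-y_\star)^2$ for the output $o$;
\item $(y_i+y_j-y_\star)^2$ for each gate $j=\neg i$;
\item $y_iy_j-2y_iy_l-2y_jy_l+3y_l$ for each gate $l=i\wedge j$.
\end{itemize}
Then $\Psi(y)=0$ exactly when $y=0$, or when $y_\star=1$ and $y$ is an accepting computation. Let $M=\{y_\star=1\}$. Put $\sigma=x_0(-1)^{y_c+y_d}$ on $M$ and $\sigma=x_0$ off $M$. Whenever $\Psi=0$,
\begin{equation}\label{eq:sigma}
\sigma=x_0+x_c+x_d-2x_a .
\end{equation}

The instance has three further parts.
\begin{itemize}
\item For each $t=0,\dots,r$, an \emph{observer}. This is a quiet node of tolerance $0$ and weight $1$, above leaves $0,\star,d$ and the leaves of $\ell_t$.
\item A \emph{monitor}. This is a quiet node of tolerance $\eta$ and weight $2w_1$, above all leaves. It comes with a repeller on $0,\star$ that charges $-w_1\eta\Pr[M]$.
\item Gadgets that charge $w_2\E\Psi$, with $O(1)$ gadgets for each term of $\Psi$.
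\end{itemize}
All pinned nodes have weight $w_3$. The weights are chosen next.

\emph{Step 2: a bound for every scheme.} Let $X_t$ be the belief of observer $t$. Off $M$ we have $|X_t|\ge X_t(x_0+x_\star)/2$, and on $M$ we have $x_0+x_\star=0$. So its expected loss is at least
\begin{equation}\label{eq:obs}
\delta+\E[|X_t|;M]-O(\eps).
\end{equation}
Let $X$ be the belief of the monitor, and put $\xi=\sigma X-\eta$ and $R=\E[|\xi|;M]+\E[\xi_-;M^c]$. By~\eqref{eq:leaf} and~\eqref{eq:sigma},
\begin{equation}\label{eq:mass}
\E[\sigma f;M^c]=\delta\pm O(\eps),\qquad \E[\sigma f;M]=\eta/100\pm O(\eps+\E\Psi).
\end{equation}
The monitor's loss is at least $\xi_+$, and $2\xi_+=\xi+|\xi|=2\xi+2\xi_-$. Twice its expected loss is therefore at least
\begin{equation}\label{eq:mon}
\E[\xi;M]+2\E[\xi;M^c]+R\ \ge\ \frac{\eta}{100}+2\delta-2\eta+\eta\Pr[M]+R-O(\eps+\E\Psi).
\end{equation}
Its repeller cancels the term $\eta\Pr[M]$.

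Take a constant $w_1\ge1$, then a sufficiently large constant $w_2$. Let $w_3$ be a sufficiently large multiple of the number of nodes. Adding~\eqref{eq:obs}, \eqref{eq:mon} and the bounds of Lemma~\ref{lem:gadget} with their weights gives
\begin{equation}\label{eq:main}
\text{utility}\le u_0+\Gamma|\E f|-\Delta,\qquad\Delta:=\eps+\E\Psi+R+\sum_t\E[|X_t|;M].
\end{equation}
Here $u_0$ collects the explicit constants, and $\Gamma$ is a fixed polynomial in the number of nodes.

\emph{Step 3: attaining the bound.} Suppose that $\mu$ has defect $0$ and $\E f=0$. Draw $x_0$ uniformly. With probability $99/100$, put $y=0$ and $\E[f\mid x]=100\delta x_0/99$. Otherwise draw $z\sim\mu$ and fair bits $c,d$ independently, let $y$ be the resulting computation with $y_\star=1$, and put $\E[f\mid x]=\eta\sigma$.

On $M$, the sign $(-1)^{c+d}$ has mean zero and is uncorrelated with every wire other than $a$. Also $\E[(-1)^{c+d}y_a\mid M]=1/4$. Hence $\E[fx_j]=\delta_j$ for all $j$, and the law is gentle. Extend it to each gadget by Lemma~\ref{lem:gadget}. No node sees the bits of two gadgets, so these extensions do not interact. Since $\mu$ has defect $0$, the bit $c$ is independent of each $\ell_t$, and $X_t=0$ on $M$. The inequalities~\eqref{eq:obs} and~\eqref{eq:mon} are then tight with $\Delta=0$. So two signals earn $u_0$.

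\emph{Step 4: every scheme has $\rho=O(\Delta)$.} We may assume that $\Delta$ is below a small constant. By~\eqref{eq:mass} and the definition of $R$, $\Pr[M]=1/100\pm O(\Delta)$. Let $M'$ be the part of $M$ on which $(x_0,y_d)$ takes its most likely value. Then $\Pr[M']=\Omega(1)$, and every observer can recognize $M'$. For any function $h\in[-1,1]$ of the wires of $\ell_t$,
\[
\eta\,|\E[\sigma h;M']|\le|\E[fh;M']|+R\le\E[|X_t|;M]+R\le\Delta .
\]
On $M'$, the sign $\sigma$ equals $(-1)^{y_c}$ times a fixed sign. Condition on $M'\cap\{\Psi=0\}$, so that $y$ encodes a pair $(z,c)$ with $z\in Z$. Let $\mu^c(z)$ be the conditional probability of this pair. The case $t=0$ gives $\|\mu^0-\mu^1\|_1=O(\Delta)$. For $t\ge1$, the image of $\mu^0$ under $\alpha_t$ is within $O(\Delta)$ of the image of $\mu^1$ under $\beta_t$. So $\mu=\mu^0+\mu^1$ has defect $O(\Delta)$.

\emph{Step 5: fixing the prior.} We have shown that the utility is at most $u_1+\Gamma|\E f|$ under every prior, where $u_1=u_0-\Omega(\rho)$. In particular $u_1\ge0$. Let $n_0$ be the number of receivers so far. Add a \emph{root} node below all others, with $w=\lceil\Gamma\rceil+2n_0$ receivers of threshold $0$, and set $\lambda=1/4$.

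Condition on the signals of the root, and let $v$ be its belief. If $v\ge0$, the utility is at most $u_1+\Gamma v+w\le(1+v)(u_1+w)$. If $v<0$, the root does not adopt. Each other receiver then adopts with probability at most $2(1+v)$, by Markov's inequality for $1+X$, so the same bound holds. Since $\E[1+v]=1/2$, we get $\OPT_\infty\le(u_1+w)/2$.

If $\rho=0$, let the root's belief be $-1$ or $0$ with equal probability, and follow Step~3 in the second case. This earns $u:=(u_0+w)/2$.
\end{proof}

\subsection{Unrestricted Signals}

\begin{proof}[Proof of Theorem~\ref{thm:2exp}]
Membership is Proposition~\ref{prop:upper}. For hardness, take an alternating machine that uses space $2^{\mathrm{poly}(L)}$ on inputs of length $L$. Include a step counter in its configurations and reject when it overflows. We may assume that each step consists of an existential bit $b$ followed by a universal bit $b'$, and that the initial configuration does not halt.

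\emph{A balance problem.} Let $Z$ be the set of triples $(C,b,b')$ in which $C$ does not halt and its successor does not reject. Let $C'$ be that successor, or the initial configuration if the successor accepts. Use two pairs of maps:
\[
\alpha_1=C,\quad\beta_1=C';\qquad\alpha_2=(C,b,b'),\quad\beta_2=(C,b,1-b').
\]
If the machine accepts, follow a winning strategy against fair bits $b'$ and restart upon acceptance. A stationary distribution of this chain has defect $0$.

Conversely, let $\mu$ have defect $0$, and let $\mathcal C$ be the support of $C$. Every $C\in\mathcal C$ has a choice of $b$ for which both successors either accept or lie in $\mathcal C$. By backward induction on the counter, every configuration in $\mathcal C$ is winning. One with the largest counter has an accepting successor, so the initial configuration lies in $\mathcal C$. Thus the defect is $0$ exactly when the machine accepts.

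\emph{Compressing the instance.} Lemma~\ref{lem:sim} gives a hierarchy instance $I$ with $2^{\mathrm{poly}(L)}$ receivers. It is tame: the three observers and the monitor are wide, and all other nodes are narrow. Apply Lemma~\ref{lem:embed}, with one actor for each threshold and with coordinates of threshold $0$. Give every actor and coordinate a new \emph{partner} of the same threshold.

The leakage distribution selects each receiver of $I$ with the same probability $p=2^{-\mathrm{poly}(L)}$, and otherwise selects nobody. The actor with the selected receiver's threshold plays that receiver's node. Everyone else is \emph{idle} and has their own pair of partners as their view.

No pair is comparable under inclusion with another pair or with the view of a node. An idle receiver of threshold $\tau$ adopts with probability at most $1/(2(1+\tau))$, and one message to the pair attains this. Any scheme gives the nodes information that increases along the hierarchy, and so defines a scheme for $I$. Conversely, Lemma~\ref{lem:share} implements any scheme for $I$ together with the optimal messages to the pairs. The new optimum is therefore $p\cdot\OPT_\infty(I)$ plus the optimal idle contribution.

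\emph{Running time.} Use the standard regular circuit for one machine step. Its gate counts, the type and inputs of a named gate, and whether a wire belongs to $\ell_t$ are computable in time $\mathrm{poly}(L)$. The construction attaches $O(1)$ nodes to each wire by a fixed rule. So the sampler can draw a node name, a threshold and an index within the group, check that they name a receiver, and compute the view, all in time $\mathrm{poly}(L)$. The target and the idle contribution are computed from the gate counts.
\end{proof}

\subsection{Direct Schemes}

With two signals, we can also force one quantity to be a \emph{function} of another. The difficulty is that every receiver has a signal of their own, through which the sender could simply supply the answer. We use up that signal by making it the key of a one-time pad.

A balance problem \emph{with lookup} has two more maps, a string $\mathrm{key}(z)$ and a bit $b(z)$. The defect of $\mu$ is now the larger of its previous defect and $\min_G\Pr_\mu[b(z)\ne G(\mathrm{key}(z))]$, where $G$ ranges over all functions.

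\begin{lemma}\label{lem:lookup}
Lemma~\ref{lem:sim} holds for balance problems with lookup, with $\OPT_2$ in place of $\OPT_\infty$ and a known directed graph in place of a hierarchy.
\end{lemma}
\begin{proof}
Add wires for $\mathrm{key}(z)$ and $b(z)\oplus c$. Let $J$ consist of their leaves and the leaves $0,\star,d$. Add the following single receivers, each with a \emph{target event}.
\begin{itemize}
\item For each $j\in J$, there are $k$ \emph{carriers} with threshold $\delta_j$ and target $\{x_j=1\}$, where $k$ is a large constant. A carrier sees only its own signal. This signal is also seen by leaf $j$ and all nodes above it.
\item The \emph{reader} has threshold $\eta$ and target $\{\sigma=1\}$. It sees all carriers and its own signal $s$.
\item The \emph{skeptic} has threshold $1$ and target $\{f=1\}$. It sees $s$ and its own signal $s'$.
\end{itemize}
Use two monitors, each with its repeller. The first also sees $s$, and the second also sees $s'$. Let $R_1$ and $R_2$ be their values of $R$.

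\emph{Defect zero.} Extend Step~3 by sending $x_j$ to the carriers of $j$. Let $s$ be an independent fair bit, and let $s'=s\oplus\one{f=1}$. No earlier belief changes. The reader can recognize $M$ and compute $\sigma$, and the skeptic learns $f$. Each new receiver adopts exactly on its target, which has probability $1/2$. Increase $u_0$ by $1/2$ for each of them.

\emph{A bound for every scheme.} Let a new receiver have adoption event $A$ and target $E$, and call $\Pr[A\triangle E]$ its \emph{error}. We have
\[
\Pr[A]=\Pr[E]-\Pr[A\triangle E]+2\Pr[A\setminus E].
\]
By~\eqref{eq:leaf} and~\eqref{eq:sigma}, $\Pr[E]\le1/2+O(\eps)$, with an additional $O(\E\Psi)$ for the reader. The skeptic has $\Pr[A\setminus E]=0$. A carrier has $\E[f-\delta_j;A]\ge0$, so~\eqref{eq:cal} at its leaf gives $\Pr[A\setminus E]=O(\eps)$.

For the reader, take the carriers of $0$ and of $\star$ with the least error. The sum $\gamma$ of their errors is at most $1/k$ times the total error of all carriers. The reader can tell whether both of them adopt. Hence $\E[f-\eta;A\cap F]\ge-2\gamma$, where $F$ is the complement of $\{x_0=x_\star=1\}$. We may replace $f$ here by the belief $X$ of the first monitor. The event $F\cap\{\sigma=1\}$ lies in $M$, and there $X-\eta=\xi$. The event $\{\sigma=-1\}$ lies in $F$, and there $X-\eta\le\xi_--2\eta$. Therefore
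\[
2\eta\Pr[A\setminus E]\le R_1+2\gamma .
\]
Choose $k,w_1,w_2,w_3$ sufficiently large, in this order. Then~\eqref{eq:main} holds with $R=R_1+R_2$ and with half of the total error of the new receivers added to $\Delta$.

\emph{Extracting the function.} Suppose that signals are binary and $\Delta$ is small. Each carrier takes both actions with positive probability, so its action determines its signal. Thus there are functions $g$ and $h$, with values $\pm1$, such that $\sigma=g(x_J,s)$ and $f=h(s',s)$ outside an event of probability $O(\Delta)$.

Let $B=M\cap\{\sigma\ne g(x_J,0)\}$. On $B$, outside the exceptional event, $s=1$ and $f=h(s',1)$. The second monitor sees $s'$ and can recognize $B$. Hence
\[
\Pr[B]-O(\Delta)\le\E[f\,h(s',1);B]\le\eta\Pr[B]+R_2,
\]
and $\Pr[B]=O(\Delta)$.

Now condition as in Step~4. Then $x_J$ is determined by $\mathrm{key}(z)$ and $b(z)\oplus c$, and $\sigma$ determines $c$. So for some function $G$, we have $b(z)=G(\mathrm{key}(z),b(z)\oplus c)$ with probability $1-O(\Delta)$. The law of $(z,c)$ is within $O(\Delta)$ of $\mu$ times a fair bit. It follows that $\Pr_\mu[b(z)\ne G(\mathrm{key}(z),0)]=O(\Delta)$, and so $\rho=O(\Delta)$. Step~5 is unchanged, because conditioning on the root's signals leaves a two-signal scheme.
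\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Membership is Proposition~\ref{prop:upper}. For hardness, take the PCP for a language in $\NEXP$. Let $z$ consist of its random string, then values for the three variables of the selected clause, then two bits that select one of these variables (one variable is listed twice). Let $Z$ contain those $z$ whose values satisfy the clause. Let $\mathrm{key}(z)$ be the selected variable, and let $b(z)$ be its value.

Call the bits of the random string and the last two bits \emph{coins}. For each coin, let $\alpha_t(z)$ be the prefix of $z$ that ends with it. Let $\beta_t(z)$ be the same prefix with that coin flipped. On a yes-input, fair coins and a satisfying assignment give defect $0$.

Conversely, let $\mu$ have defect $\rho$, with lookup function $G$, and let $m$ be the length of $z$. Given the preceding bits, each coin has average bias at most $\rho$. Replacing the coins by fair ones, and keeping the conditional laws of the other bits, changes $\mu$ by at most $m\rho$ in total variation. Under the new law, the clause is uniform and each of its variables is selected with probability at least $1/4$. So $G$ violates at most an $m\rho+4(m+1)\rho$ fraction of the clauses. On a no-input this forces $\rho=\Omega(1/m)$.

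Lemma~\ref{lem:lookup} now gives a gap of $\Omega(1/m)$. The value $\OPT_2$ is additive over disjoint copies of the graph, so $O(m)$ copies raise the gap to $1$.
\end{proof}

\section{Discussion and Open Problems}

Direct schemes are a real restriction under leakage, and in the worst case a moderate enlargement of the signal space does not remove it. Guarantees for short signals must therefore use structure in the leakage or in the utility.

\paragraph{Structured leakage.} If each receiver sees at most $k$ leaked signals, the proof of Proposition~\ref{prop:upper} needs only $n^{O(k)}$ bits per receiver. We do not know whether this is tight. Our results also leave open the complexity of the four symmetric distributions of~\cite{HQY}.

\paragraph{Structured utilities.} The utility in Theorem~\ref{thm:signals}(b) is a general monotone function. Does an unbounded loss at exponential signal lengths also occur for submodular or supermodular utilities? For general utilities, can the loss $n^\kappa$ be raised to $n^{1-o(1)}$?

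\paragraph{Approximation.} Approximating $\OPT_\infty$ within a constant factor is $\NEXP$-hard and can be done in doubly exponential time. Its exact complexity remains open.

\end{document}
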